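\documentclass[11pt, a4paper]{article}
\usepackage[top=0.8in, bottom=0.8in, left=1.0in, right=1.0in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Bias}{{\rm Bias}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bfix}{B^{\rm fix}}
\newcommand{\Bseq}{B^{\rm seq}}

\title{\bf Minimizing the bias of range-preserving estimators\\ of indexes in contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

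\begin{document}
\maketitle

\begin{abstract}
Indexes of departure from independence or symmetry in a contingency table take values in $[0,1]$.
Bias-corrected estimators can leave this range, while estimators based on Dirichlet posterior means stay in it but are biased.
This study determines the smallest worst-case bias of an estimator that stays in the range, over a compact set of tables with positive cells.
With $n$ observations the answer is of order $1/n$, and we characterize the constant.
If only the expected number of observations is limited to $n$, the answer is exponentially small, and we obtain the exponent explicitly.
For Tomizawa's symmetry index of Pearson type it is $1/2$ per off-diagonal observation in tables up to $5\times5$, and strictly smaller from $6\times6$ on.
The change occurs because, from 13 degrees of freedom, a table that satisfies the model needs more observations than a fixed table close to it.
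We also show that a range-preserving estimator can have bias at most $\exp(-\ell_n)$ and, uniformly to first order, the mean squared error (MSE) of the plug-in estimator if and only if $\ell_n=o(\sqrt n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When a model for a contingency table does not fit, the size of the departure is usually reported through an index that lies in $[0,1]$ and vanishes exactly on the model.
For independence in two-way tables, \cite{tomizawa2004} extended Cram\'er's coefficient by means of the power-divergence.
For symmetry in square tables, \cite{tomizawa1998} gave an index of the same type.

Substituting the sample proportions into such an index gives a bias of order $1/n$.
\cite{tomizawa2007} removed this term by subtracting an estimate of it.
\cite{momozaki2021} pointed out that the corrected estimate often falls outside $[0,1]$, and proposed to substitute Dirichlet posterior means with a parameter chosen from the data.
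They also found that forcing the corrected estimator into the range by a logit transformation destroys its asymptotic unbiasedness, and left the search for a better transformation open.
This suggests a question about all estimators at once: \emph{how small can the bias be if the estimate must stay in the range of the index?}

It is known that the bias cannot be zero.
\cite{hoeffding1984} studied the existence of range-preserving unbiased estimators for multinomial data, and \cite{jacob2015} proved impossibility results for nonnegative unbiased estimators.
\cite{hartung1981} minimized the bias of nonnegative quadratic estimators of variance components, and \cite{bergsma2013} truncated a bias-corrected Cram\'er coefficient at zero.

The closest quantitative results come from approximation theory and simulation.
\cite{lorentz1963} gave rates of approximation of positive functions by polynomials with nonnegative Bernstein coefficients, which are the means of nonnegative estimators from binomial data.
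A sequential unbiased estimator with values in $\{0,1\}$ is called a Bernoulli factory \citep{keane1994}.
\cite{nacu2005} and \cite{holtz2011} related its sample size to the smoothness of a target function with values in $(0,1)$.
\cite{huber2016} and \cite{mendo2019} obtained optimal orders for the expected sample size when the target is linear or belongs to a class of power series.
These results do not cover our indexes, which vanish in the interior of the parameter space and therefore have no Bernoulli factory.

We answer the question for indexes that are proportional, near the model, to the Kullback--Leibler divergence from it.
Let $\rho$ be the ratio of the index to this divergence, $\rho_1$ its maximum over the tables considered, and $\rho_0$ its maximum over those that satisfy the model.
Let $d$ be the number of degrees of freedom for testing the model, and put $\kappa_d=\frac12\E(\chi^2_d-d)_+$.
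The smallest worst-case bias is
\[
\frac{\beta_d\rho_0+o(1)}{n}
\qquad\mbox{and}\qquad
\exp\left\{-\frac{(1+o(1))\,n}{\max(\rho_1,\kappa_d\rho_0)}\right\}
\]
when, respectively, the sample size and the expected sample size are at most $n$.
Here $\beta_d$ is a positive constant of order $\sqrt d$.
The first formula limits every choice of the Dirichlet parameter and every transformation of the corrected estimator.
The second is our main result.
Its term $\rho_1$ comes from the information inequality of \cite{wald1947}.
Its term $\kappa_d\rho_0$ needs a different argument, which follows the unfinished samples over all time scales.
To our knowledge, neither formula has been obtained before, even for one binomial probability.

Section \ref{sec:fix} gives the setting and treats a fixed sample size.
Section \ref{sec:seq} treats sequential sampling, first for the bias alone and then together with the MSE.
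Section \ref{sec:index} evaluates the constants for the two indexes above.
Section \ref{sec:concl} contains concluding remarks.

\section{Smallest Bias with a Fixed Sample Size}
\label{sec:fix}
Number the cells of an $r\times c$ table $1,\ldots,k$, where $k=rc$.
Let $X_1,X_2,\ldots$ be independent observations with cell probabilities $p$.
Let $x_t$ be the vector of counts after $t$ observations, $\hat p_t=x_t/t$, and $\Sigma(p)=\diag(p)-pp^\top$.
Write $\cP$ for the open probability simplex.
For an index $f$ on $\cP$, put
\[
\cM=\{p\in\cP: f(p)=0\},\qquad K(p)=\inf_{q\in\cM}\KL(p\|q),\qquad \KL(p\|q)=\sum_ip_i\log\frac{p_i}{q_i}.
\]
The true table lies in a nonempty compact set $\Theta\subset\cP$ with interior $\Theta^\circ$.
We assume the following.
\begin{itemize}
\item[(A1)] $f$ is smooth, $0\le f<1$, and $\cM$ is a smooth submanifold of $\cP$ of codimension $d\ge1$.
\item[(A2)] $f=\rho K$ for a continuous positive function $\rho$ on $\cP$.
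\item[(A3)] For $p\in\Theta$ the infimum $K(p)$ is attained in $\cM\cap\Theta$, and $\cM\cap\Theta^\circ$ is dense in $\cM\cap\Theta$.
\end{itemize}
Put $\rho_1=\max_\Theta\rho$ and $\rho_0=\max_{\cM\cap\Theta}\rho$.

Let $\cF_t$ be generated by $X_1,\ldots,X_t$ and auxiliary randomization.
A \emph{procedure} $(N,T)$ consists of a stopping time $N$, almost surely finite for each $p\in\Theta$, and an $\cF_N$-measurable estimate $T\in[0,1]$.
Define $\Bias(T)=\sup_{p\in\Theta}|\E_pT-f(p)|$ and
\[
\Bfix_n=\inf\{\Bias(T):N\le n\},\qquad
\Bseq_n=\inf\Big\{\Bias(T):\sup_{p\in\Theta}\E_pN\le n\Big\}.
\]
The letter $C$ denotes positive constants that may change from line to line.
They may depend on $f$, $\Theta$ and auxiliary parameters held fixed, but not on $p$, $t$, $n$ or the bias level $\eps$.

We need some notation for the normal limit.
Put $a=d/2$.
For $Z\sim N(0,I_d)$ and $s=|\theta|^2/2$, the variable $Y_s=|Z+\theta|^2/2$ has mean $a+s$ and density $\Omega_sw$, where
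\[
w(y)=\frac{y^{a-1}e^{-y}}{\Gamma(a)},\qquad
\Omega_s(y)=e^{-s}\sum_{j\ge0}\frac{(sy)^j}{j!\,(a)_j},\qquad (a)_j=a(a+1)\cdots(a+j-1).
\]
The average of $e^{\theta^\top z-|\theta|^2/2}$ over the directions of $\theta$ is $\Omega_s(|z|^2/2)$.
Define
\[
\kappa_d=\E(Y_0-a)_+=\E(a-Y_0)_+=\frac{a^ae^{-a}}{\Gamma(a)},\qquad
\beta_d=\inf_\nu\sup_{\theta\in\R^d}\left|\int e^{\theta^\top z-|\theta|^2/2}\nu(dz)-\frac{|\theta|^2}2\right|,
\]
where $\nu$ ranges over the nonnegative measures on $\R^d$.

For $q\in\cM$, choose vectors $v_1,\ldots,v_d$ tangent to the simplex that are orthonormal and normal to $\cM$ at $q$ for the inner product $\sum_iv_iv_i'/q_i$.
Put $\xi(i)=(v_{1i},\ldots,v_{di})^\top/q_i$.
Under $q$, the vector $\xi(X_1)$ is bounded with mean $0$ and covariance $I_d$.
For $u\in\R^d$, let
\[
Z_t=\frac1{\sqrt t}\sum_{j\le t}\xi(X_j),\qquad \psi(u)=\log\E_qe^{u^\top\xi(X_1)},\qquad q^u_i=q_ie^{u^\top\xi(i)-\psi(u)}.
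\]
The likelihood ratio of $q^{\theta/\sqrt t}$ to $q$ at time $t$ is $\exp\{\theta^\top Z_t-t\psi(\theta/\sqrt t)\}$, and $0\le\psi(u)\le C|u|^2$ for all $u$.

Near $q$ we can write $\cM=\{g=0\}$ for a smooth map $g$ into $\R^d$ whose derivative at $q$ sends $v_1,\ldots,v_d$ to the standard basis.
The quadratic expansion of $\KL$ gives $K(p)=(\frac12+o(1))|g(p)|^2$ as $p\to q$.
Hence, as $u\to0$,
\begin{equation}
\label{eq:local}
\psi(u)=\tfrac12|u|^2+o(|u|^2),\qquad f(q^u)=\tfrac12\rho(q)|u|^2+o(|u|^2).
\end{equation}
On compact subsets of $\cP$, the functions $f$, $K$ and $\dist(\cdot,\cM)^2$ are within constant factors of each other.

Finally, we define the bias-corrected estimator so that empty cells cause no difficulty.
Let $\omega:\cP\to[0,1]$ be smooth, compactly supported, and equal to $1$ on a neighborhood of $\Theta$.
Put $F=\omega f+(1-\omega)/2$, extended by $1/2$ to the affine hull of $\cP$.
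Then $F$ is smooth, $F\ge0$ and $\max F<1$.
For a count vector $x$ with total $t$, let
\[
M(x)=F(x/t)-\frac{b(x/t)}t,\qquad b(p)=\tfrac12\tr[\nabla^2F(p)\Sigma(p)].
\]
For any function $G$ of the counts, write $G_t=G(x_t)$ and
\[
\overline G(x)=\sum_{i:\,x_i\ge1}\frac{x_i}t\,G(x-e_i),
\]
where $x_i$ is the $i$th count and $e_i$ the $i$th unit vector.
Thus $\overline G(x_t)=\E_p[G_{t-1}\mid x_t]$ for every $p$.

\begin{lem}
\label{lem:M}
{\rm(i)} Uniformly on $\Theta$, $\E_pM_t=f(p)+O(t^{-2})$.
There is $C_0$ such that $|\overline M(x)-M(x)|\le C_0t^{-3}$ for every $x$ with total $t\ge2$.

{\rm(ii)} Let the true table $p_t\in\Theta$ tend to $q$, with $tK(p_t)\to s\in[0,\infty]$, possibly along a subsequence.
If $s<\infty$, then $q\in\cM$ and $(tK(\hat p_t),tM_t)$ converges in distribution to $(Y_s,\rho(q)(Y_s-a))$.
If $s=\infty$, both coordinates tend to $\infty$ in probability.

{\rm(iii)} Uniformly on $\Theta$, $t\,\E_p(-M_t)_+\le\kappa_d\rho(p)+o(1)$.
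\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:M}]
The first claim of (i) follows from Taylor's formula, since the third and fourth central moments of $\hat p_t$ are $O(t^{-2})$.
For the second, put $p=x/t$.
Then $(x-e_i)/(t-1)=p+(p-e_i)/(t-1)$, and $p-e_i$ has mean $0$ and covariance $\Sigma(p)$ under the weights $p_i$.
Therefore
\[
\overline M(x)=F(p)+\frac{b(p)}{(t-1)^2}-\frac{b(p)}{t-1}+O(t^{-3})=M(x)+O(t^{-3}).
\]

In (ii), let $s<\infty$.
Then $\sqrt t\{g(\hat p_t)-g(p_t)\}$ converges in distribution to $N(0,I_d)$ and $t|g(p_t)|^2\to2s$.
Since $f=(\frac12\rho(q)+o(1))|g|^2$ near $q$, we have $b(q)=\rho(q)a$, and the claim follows.
If $s=\infty$, then $\sqrt t\,\dist(\hat p_t,\cM)\to\infty$ in probability because $\hat p_t-p_t=O_p(t^{-1/2})$.

For (iii), it suffices to consider sequences as in (ii).
Since $t(-M_t)_+\le\max|b|$, the left side tends to $0$ if $s=\infty$ and to $\rho(q)\E(a-Y_s)_+$ otherwise.
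The latter is at most $\kappa_d\rho(q)$ because $Y_s$ is stochastically larger than $Y_0$.
\end{proof}

Lemma \ref{lem:M} shows that the truncated estimator $(M_n)_+$ has worst-case bias $(\kappa_d\rho_0+o(1))/n$.
The next theorem shows that this is optimal up to a universal factor.

\begin{thm}
\label{thm:fix}
As $n\to\infty$, $n\Bfix_n\to\beta_d\rho_0$.
Moreover, $\beta_d\le\kappa_d$ and $\inf_d\beta_d/\kappa_d>0$.
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:fix}]
\emph{Lower bound.}
Fix $q\in\cM\cap\Theta^\circ$.
Suppose that procedures with $N\le n$ satisfy $n\Bias(T_n)\to B<\infty$ along a subsequence.
Define $\nu_n(\cdot)=n\E_q[T_n;Z_n\in\cdot]$.
By (\ref{eq:local}), for each $\theta$,
\[
\limsup_n\left|e^{-n\psi(\theta/\sqrt n)}\int e^{\theta^\top z}\nu_n(dz)-\rho(q)\frac{|\theta|^2}2\right|\le B.
\]
The Laplace transforms of the $\nu_n$ are thus bounded at every $\theta$.
Hence a further subsequence converges weakly to a measure $\nu$, together with its Laplace transforms.
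Using $\nu/\rho(q)$ in the definition of $\beta_d$ gives $B\ge\beta_d\rho(q)$, and (A3) gives $B\ge\beta_d\rho_0$.

\emph{Upper bound.}
Let $\varphi_\eta$ be the density of $N(0,\eta I_d)$, $\varphi=\varphi_1$, and $h(z)=|z|^2/2-a$.
The measure with density $h_+\varphi$ shows that $\beta_d\le\kappa_d$.
Given $\eta\in(0,1)$, choose $\nu$ such that $G(\theta)=\int e^{\theta^\top z-|\theta|^2/2}\nu(dz)$ is within $\beta_d+\eta$ of $|\theta|^2/2$.
By averaging, we may take $\nu$ rotation invariant.
The function $S=(\nu/\varphi)*\varphi_\eta$ is continuous and radial, with $0\le S\le\eta^{-d/2}G$.
So $D=S-h$ satisfies $|D(z)|\le C(1+|z|^2)$ and
\[
D*\varphi=\big(G-|\cdot|^2/2\big)*\varphi_\eta+a\eta .
\]
This function is bounded by $\beta_d+(1+a)\eta$ and has bounded derivatives.
Since
\[
\E[Z\,D(\theta+Z)]=\nabla(D*\varphi)(\theta),\qquad
\E[(ZZ^\top-I_d)D(\theta+Z)]=\nabla^2(D*\varphi)(\theta),
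\]
the moments $\E[Z\,D(\theta+Z)]$ and $\E[ZZ^\top D(\theta+Z)]$ are bounded in $\theta$.

Let $\zeta:\R^d\to[0,1]$ be smooth and radial, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$.
Put $D_A(z)=\zeta(z/A)D(z)$.
For $|\theta|\le4A$, expand $\zeta((\theta+Z)/A)$ to second order in $Z$.
The remainder contributes $O(A^{-3}A^2)$, so
\[
\E D_A(\theta+Z)=\zeta(\theta/A)(D*\varphi)(\theta)+O(1/A).
\]
For $|\theta|>4A$, the left side is $O(A^2\Prob(|Z|>2A))$.
Thus, for a large fixed $A\ge\sqrt d$, we have $|D_A*\varphi|\le\beta_d+(2+a)\eta$.
Also $h+D_A=\zeta(\cdot/A)S+(1-\zeta(\cdot/A))h\ge0$.
Write $D_A(z)=D^*(|z|^2/2)$ and define
\[
T_n=\Big(M_n+n^{-1}(\omega\rho)(\hat p_n)\,D^*\big(nK(\hat p_n)\big)\Big)_+ .
\]
For large $n$, $T_n\in[0,1]$, and $n(T_n-M_n)$ is bounded.
Along a sequence as in Lemma \ref{lem:M}(ii), $n(T_n-M_n)$ converges in distribution to $\rho(q)D^*(Y_s)$ if $s<\infty$ and to $0$ otherwise.
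With Lemma \ref{lem:M}(i), this gives $\limsup n\Bias(T_n)\le\rho_0\{\beta_d+(2+a)\eta\}$.
Let $\eta\to0$.

\emph{Size of $\beta_d$.}
The function $\Omega_s$ is increasing.
The logarithm of the series in its definition is convex in $\log(sy)$ with unbounded derivative, so $\Omega_{2s}/\Omega_s$ increases to $\infty$ when $s>0$.
If $\Omega_{2s}(y_0)\ge4\Omega_s(y_0)$, then $\Omega_s\le\Omega_s(y_0)+\Omega_{2s}/4$ everywhere.
Integrating against nearly optimal measures $\nu$ gives $s-\beta_d\le\Omega_s(y_0)\beta_d+(2s+\beta_d)/4$, that is,
\[
\beta_d\ge\frac{2s}{4\Omega_s(y_0)+5}>0 .
\]
For large $d$, take $s=\sqrt a$ and $y_0=a+3\sqrt a$.
We have $\Omega_s(y)=e^{sy/a-s}\,\E[a^X/(a)_X]$, where $X$ is Poisson with mean $sy/a$.
Bounded convergence gives $\Omega_{u\sqrt a}(y_0)\to e^{3u-u^2/2}$ for $u=1,2$.
The ratio of the two limits is $e^{3/2}>4$, so $\liminf\beta_d/\sqrt a>0$.
Finally, $\kappa_d\le\sqrt{a/(2\pi)}$ by Stirling's formula.
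\end{proof}

\section{Smallest Bias with a Fixed Expected Sample Size}
\label{sec:seq}
We now prescribe the bias $\eps$ and minimize the expected sample size.
Throughout, $\ell=\log(1/\eps)$ and $\eps\to0$.

\subsection{Lower Bound for the Expected Sample Size}
For any $\cF_N$-measurable $S\in[0,1]$ and $p,q\in\Theta$, the inequality of \cite{wald1947} gives
\begin{equation}
\label{eq:wald}
\KL(p\|q)\,\E_pN\ge\E_pS\,\log\frac1{\E_qS}-\log2 .
\end{equation}
Indeed, the left side is the divergence between the laws of the stopped data.
It is at least the divergence between the Bernoulli laws with means $\E_pS$ and $\E_qS$.

\begin{thm}
\label{thm:lower}
For any family of procedures with $\Bias(T)\le\eps$,
\[
\liminf_{\eps\to0}\frac{\E_pN}\ell\ge
\begin{cases}
\rho(p) & \mbox{if } p\in\Theta\setminus\cM,\\
\kappa_d\,\rho(p) & \mbox{if } p\in\Theta^\circ\cap\cM.
\end{cases}
\]
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
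For $p\notin\cM$, take $q\in\cM\cap\Theta$ attaining $K(p)$.
Then (\ref{eq:wald}) with $S=T$ gives $K(p)\E_pN\ge(f(p)-\eps)\ell-\log2$, which is the first bound.

For the second, fix $q\in\cM\cap\Theta^\circ$ and consider any sequence $\eps\to0$ along which $\E_qN/\ell$ has a finite limit.
Fix $0<\gamma<\gamma'<1$, put $m=\lfloor\eps^{-\gamma}\rfloor$, and define a measure on $\R^d$ by
\[
\mu_\eps(\cdot)=\frac1{\log m}\sum_{t=1}^m\Prob_q(N>t,\ Z_t\in\cdot).
\]
Its mass is at most $\E_qN/\log m$.
We show that a limit of $\mu_\eps$ has mass at least $\kappa_d\rho(q)$.
Letting $\gamma\to1$ then completes the proof.

\emph{Step 1: exponential moments.}
Fix $\theta$ and let $W=\sum_{t=1}^m\E_q[\cosh(\theta^\top Z_t);N>t]$.
For $t\ge4$ and $j=\lfloor t/4\rfloor$, the bound on $\psi$ gives
\[
\E_q[\cosh(\theta^\top Z_t)\mid\cF_j]\le C\cosh(\theta^\top Z_j/2)\le C\{\cosh(\theta^\top Z_j)\}^{1/2}.
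\]
Since $\{N>t\}\subset\{N>j\}$ and each $j$ occurs at most four times, the Cauchy--Schwarz inequality gives $W\le C+C(W\,\E_qN)^{1/2}$.
Hence $W\le C(1+\E_qN)$.
(A bound of this kind at dyadic times appears in Section 7.2 of \citealp{nested2026}.)
Along a subsequence, $\mu_\eps$ therefore converges weakly to a finite measure $\mu$, and integrals of continuous functions of at most exponential growth converge.

\emph{Step 2: the bias constraint.}
Fix $\theta$ and put $p=q^{\theta/\sqrt t}$, which lies in $\Theta$ for large $t$.
Its likelihood ratio to $q$ at time $t$ has moments of every order bounded in $t$.
Since $0\le T\le1$ and $\E_qT\le\eps$, H\"older's inequality gives $\E_p[T;N\le t]\le C\eps^{\gamma'}$.
Consequently,
\[
e^{-t\psi(\theta/\sqrt t)}\,\E_q[e^{\theta^\top Z_t};N>t]=\Prob_p(N>t)\ge\E_p[T;N>t]\ge f(q^{\theta/\sqrt t})-C\eps^{\gamma'} .
\]
Sum over large $t\le m$ and divide by $\log m$.
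By (\ref{eq:local}) and $m\eps^{\gamma'}\to0$, we obtain $\int e^{\theta^\top z-|\theta|^2/2}\mu(dz)\ge\rho(q)|\theta|^2/2$.
Let $\mu^*$ be the image of $\mu$ under $z\mapsto|z|^2/2$.
Averaging over the directions of $\theta$ gives
\begin{equation}
\label{eq:growth}
\int\Omega_s\,d\mu^*\ge\rho(q)\,s\qquad(s>0).
\end{equation}

\emph{Step 3: a differential inequality.}
Let $\Psi\ge0$ be smooth on $\R^d$ and equal to a quadratic polynomial outside a compact set.
Since $Z_{t+1}=\{\sqrt t\,Z_t+\xi(X_{t+1})\}/\sqrt{t+1}$, Taylor's formula gives
\[
\E_q[(t+1)\Psi(Z_{t+1})\mid\cF_t]-t\Psi(Z_t)=\cA\Psi(Z_t)+O\big(t^{-1/2}(1+|Z_t|^3)\big),
\]
where $\cA\Psi=\frac12\tr\nabla^2\Psi-\frac12z^\top\nabla\Psi+\Psi$.
Take expectations on $\{N>t\}$.
Because $\Psi\ge0$, the left side is then at least $s_{t+1}-s_t$, where $s_t=t\,\E_q[\Psi(Z_t);N>t]$.
Its sum over $t\le m$ is therefore at least $-s_1\ge-C$.
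By Step 1, the errors sum to at most $C(j)+Cj^{-1/2}\log m$ for each fixed $j$, where $C(j)$ bounds the first $j$ terms.
This is $o(\log m)$, and so
\begin{equation}
\label{eq:sub}
\int\cA\Psi\,d\mu\ge0 .
\end{equation}

\emph{Step 4: solving the inequality.}
On functions of $y=|z|^2/2$, the operator is $\cA\Psi=y\Psi''+(a-y)\Psi'+\Psi$.
It annihilates $h(y)=y-a$.
Using $(yw)'=(a-y)w$, we find for $y>a$ that
\[
\cA(hv)=\frac{(y\,w\,h^2v')'}{w\,h}.
\]
Let $J\ge0$ be smooth with compact support in $(a,\infty)$.
Put $v(y)=\int_a^yJ(u)/\{u\,w(u)h(u)^2\}\,du$ for $y>a$, and $v=0$ otherwise.
Then $\Psi=hv$ is allowed in Step 3, and (\ref{eq:sub}) reads $\int J'/(wh)\,d\mu^*\ge0$.
As $J$ is arbitrary, the distribution $\mu^*/(wh)$ on $(a,\infty)$ has a nonpositive derivative.
Thus $\mu^*$ has a density $\phi\,wh$ on $(a,\infty)$, with $\phi\ge0$ nonincreasing.

For $y_0>a$, inequality (\ref{eq:growth}) now gives
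\[
\rho(q)\,s\le\Omega_s(y_0)\,\mu^*([0,y_0])+\phi(y_0)(a+s).
\]
Divide by $s$ and let $s\to\infty$.
Since $\Omega_s(y_0)\le e^{2\sqrt{sy_0}-s}\to0$, we get $\phi(y_0)\ge\rho(q)$.
Hence $\mu(\R^d)\ge\rho(q)\int_a^\infty hw\,dy=\kappa_d\rho(q)$.
\end{proof}

\subsection{Procedure that Attains the Lower Bound}
We use the method of upper and lower envelopes of \cite{nacu2005}, in the reverse-time martingale form of \cite{latuszynski2011}.
The difficulty is the lower envelope.
It must be nonnegative, and truncating $M$ at zero breaks the required martingale inequality.
We repair this with a power of the likelihood ratio statistic.

Let $\cM_0$ be the intersection of $\cM$ with a compact neighborhood, in $\cP$, of the support of $\omega$.
Let $\eta_0>0$ be the smallest cell probability on $\cM_0$.
On the closed simplex put $K_0(p)=\min_{q\in\cM_0}\KL(p\|q)$.
The function $K_0$ is bounded, and on the support of $\omega$ it is at most $C\dist(\cdot,\cM)^2$.
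Hence
\begin{equation}
\label{eq:K0}
K\le K_0\le CF .
\end{equation}
For a count vector $x$ with total $t$, let
\[
R(x)=e^{tK_0(x/t)}=\frac{\prod_i(x_i/t)^{x_i}}{\max_{q\in\cM_0}\prod_iq_i^{x_i}} .
\]
Adding an observation cannot increase the numerator, and it multiplies the denominator by at least $\eta_0$.
Therefore
\begin{equation}
\label{eq:step}
R(x-e_i)\ge\eta_0R(x).
\end{equation}

\begin{lem}
\label{lem:R}
For $\tau\in[1/2,1)$ there are $A>0$ and $t_0$ such that $\overline{R^\tau}(x)\le R(x)^\tau+A/t$ for every $x$ with total $t\ge t_0$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:R}]
Let $p=x/t$ and let $q\in\cM_0$ attain $K_0(p)$.
For integers $j\ge1$ we have $e^{-1}\le(1-1/j)^{j-1}\le e^{-1+1/j}$, with $0^0=1$.
Using $q$ in the denominator of $R(x-e_i)$ gives
\[
\frac{R(x-e_i)}{R(x)}\le\frac{q_i}{p_i}\,\frac{(1-1/x_i)^{x_i-1}}{(1-1/t)^{t-1}}\le\frac{q_i}{p_i}\Big(1+\frac2{x_i}\Big).
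\]
The inequality of the means gives $p_i^{1-\tau}q_i^\tau\le2(1-\tau)\sqrt{p_iq_i}+(2\tau-1)q_i$.
It follows that
\[
\frac{\overline{R^\tau}(x)}{R(x)^\tau}\le1-(1-\tau)\sum_i(\sqrt{p_i}-\sqrt{q_i})^2+\frac2t\sum_{i:\,x_i\ge1}p_i^{-\tau}.
\]
If some $p_i<\eta_0/2$, the first sum is bounded away from zero and the last term is at most $2kt^{\tau-1}$.
The ratio is then at most $1$ for large $t$.
Otherwise the last term is at most $C/t$, and the first sum is at least $|p-q|^2/4\ge K_0(p)/C$.
In that case $t(\overline{R^\tau}-R^\tau)\le R^\tau(C-C^{-1}\log R)$, which is bounded above for $R\ge1$.
\end{proof}

\begin{thm}
\label{thm:upper}
Put $\ell_p=\min\{\ell,\log(1/f(p))\}$.
There are procedures with $T\in\{0,1\}$ and $\Bias(T)\le\eps$ such that, uniformly in $p\in\Theta$,
\[
\E_pN\le\rho(p)\{\ell-\ell_p+\kappa_d\ell_p\}+o(\ell).
\]
In particular, one family attains the bound of Theorem \ref{thm:lower} at all the tables in that theorem simultaneously.
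\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: envelopes.}
Fix $\tau\in[1/2,1)$ and put $m=\lceil1/\eps\rceil$ and $M^\pm=M\pm C_0t^{-2}$.
Since $(t-1)^{-2}-t^{-2}\ge t^{-3}$, Lemma \ref{lem:M}(i) gives $\overline{M^+}\ge M^+$ and $\overline{M^-}\le M^-$.
For totals $t_0\le t\le m$, define
\[
\Lambda=\frac\eps{\ell^2}\Big(R^\tau+A\sum_{j=1}^t\frac1j\Big),\qquad
U=(M^+)_++\eps,\qquad L=\min\{\Lambda,\ (M^-)_++\eps\}.
\]
For $t<t_0$, let $U=1$ and $L=0$.
Enlarge $t_0$, independently of $\eps$, so that $U\le(1+\max F)/2$ for $t\ge t_0$ and small $\eps$.
We claim that, for small $\eps$ and all totals $1\le t\le m$,
\begin{equation}
\label{eq:env}
0\le\overline L\le L\le U\le\overline U\le1 .
\end{equation}
Only $\overline L\le L$ and $U\le\overline U$ for $t>t_0$ need proof.
The second is Jensen's inequality.
For the first, Lemma \ref{lem:R} gives $\overline L\le\overline\Lambda\le\Lambda$.
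This suffices if $\Lambda(x)\le\eps$, because then $L(x)=\Lambda(x)$.
If $\Lambda(x)>\eps$, then $R(x)\ge\ell^2/2$, since the harmonic sum is $O(\ell)$.
By (\ref{eq:K0}) and (\ref{eq:step}), for every $i$ with $x_i\ge1$,
\[
(t-1)M^-(x-e_i)\ge C^{-1}\log(\eta_0\ell^2/2)-C\ge0 .
\]
The truncation is thus inactive at these points, so $\overline L\le\overline{M^-}+\eps\le M^-+\eps$ at $x$.
This proves (\ref{eq:env}).

\emph{Step 2: the procedure.}
At each time $t=1,\ldots,m$ that is reached, evaluate the envelopes at $x_t$.
Stop with $T=1$, stop with $T=0$, or continue, with respective probabilities
\[
\frac{L-\overline L}{\overline U-\overline L},\qquad
\frac{\overline U-U}{\overline U-\overline L},\qquad
\frac{U-L}{\overline U-\overline L}.
\]
Put $\Delta=U-L$.
By induction, given $x_t$, the procedure reaches time $t$ with probability $\overline U-\overline L$, continues with probability $\Delta_t$, and has stopped with $T=1$ by time $t$ with probability $L_t$.
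In particular, a zero denominator is almost surely not encountered.
At time $m$, replace continuation by stopping with $T=0$.
Then
\[
\E_pT=\E_pL_m,\qquad \E_pN=\sum_{t=0}^{m-1}\E_p\Delta_t .
\]

\emph{Step 3: the bias.}
For $t_0\le t\le m$ we have $\eps\le2/t$, and hence
\begin{equation}
\label{eq:gap}
|U_t-F(\hat p_t)|\le C/t,\qquad \Delta_t\le2C_0t^{-2}+U_t\,1\{\Lambda_t<U_t\}.
\end{equation}
If $\Lambda_t<U_t$, then $K_0(\hat p_t)\le C\ell/t$.
If also $\omega(\hat p_t)=1$, then $F(\hat p_t)\le C\ell/t$ by (A2) and (\ref{eq:K0}).
The event $\omega(\hat p_t)<1$ has probability at most $Ce^{-t/C}$.
Therefore
\begin{equation}
\label{eq:crude}
\E_p\Delta_t^j\le C(\ell/t)^j\qquad(j=1,2).
\end{equation}
Taking $t=m$ gives $\Bias(T)\le C\ell\eps$.

\emph{Step 4: the expected sample size.}
Put
\[
t_1=\frac{\ell-\ell_p+(1-\tau)\ell}{\tau^2K(p)},
\]
with $t_1=\infty$ on $\cM$.
For $t_0\le t\le t_1$, use
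\[
\E_p\Delta_t\le\E_pU_t\le f(p)+\eps+\E_p(-M_t)_++Ct^{-2}.
\]
Since $\log\min(t_1,m)\le\ell_p+O(\log\ell)$, Lemma \ref{lem:M}(iii) shows that the terms with $t\le t_1$ contribute at most
\begin{equation}
\label{eq:early}
\tau^{-2}\rho(p)\{\ell-\ell_p+(1-\tau)\ell\}+\kappa_d\rho(p)\ell_p+o(\ell).
\end{equation}

Now let $t_1<t<m$.
Then $tf(p)\ge\ell/C$, so $f(p)\ge1/t>\eps$ and $\ell-\ell_p=\log(f(p)/\eps)$.
Since $F\ge0$ has a bounded Hessian, $|\nabla F|\le C\sqrt F$.
Together with (\ref{eq:gap}), this gives $U_t\le C\{f(p)+|\hat p_t-p|^2\}$, and hence $\E_pU_t^2\le Cf(p)^2$.
By the gradient bound and the uniform continuity of $\rho$ near $\Theta$, there is $\eta>0$, independent of $p$, such that $K(\hat p_t)\ge\tau K(p)$ on the event $|\hat p_t-p|\le\eta\sqrt{f(p)}$.
On this event, for small $\eps$,
\[
\Lambda_t\ge\eps\ell^{-2}e^{\tau^2t_1K(p)}=f(p)\,\ell^{-2}e^{(1-\tau)\ell}\ge U_t .
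\]
By Hoeffding's inequality, the complementary event has probability at most $Ce^{-tf(p)/C}$.
From (\ref{eq:gap}) and the Cauchy--Schwarz inequality,
\[
\E_p\Delta_t\le2C_0t^{-2}+Cf(p)e^{-tf(p)/C}.
\]
The sum of these terms is bounded uniformly in $p$, so (\ref{eq:early}) bounds $\E_pN$.

Finally, run the construction with $\eps/\ell^2$ in place of $\eps$.
The bias is then at most $\eps$, and $\ell$ and $\ell_p$ change by $O(\log\ell)$.
Letting $\tau\to1$ sufficiently slowly as $\eps\to0$ proves the theorem.
\end{proof}

The two bounds give the main result.

\begin{thm}
\label{thm:main}
The smallest bias with expected sample size at most $n$ satisfies
\[
\lim_{n\to\infty}\frac1n\log\frac1{\Bseq_n}=\frac1{\max(\rho_1,\kappa_d\rho_0)} .
\]
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\rho_*=\max(\rho_1,\kappa_d\rho_0)$.
By (A3), $\Theta\setminus\cM$ is dense in $\Theta$ and $\cM\cap\Theta^\circ$ is dense in $\cM\cap\Theta$.
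So Theorem \ref{thm:lower} gives $\sup_\Theta\E_pN\ge(\rho_*-o(1))\ell$ whenever $\Bias(T)\le\eps$.

For the procedures of Theorem \ref{thm:upper}, distinguish two cases.
If $f(p)\ge1/\ell$, then $\ell_p\le\log\ell$ and $\E_pN\le(\rho_1+o(1))\ell$.
If $f(p)<1/\ell$, then $\rho(p)\le\rho_0+o(1)$ by compactness, and $\E_pN\le\{\max(1,\kappa_d)\rho_0+o(1)\}\ell$.
Thus the least worst-case expected sample size for bias $\eps$ is $(\rho_*+o(1))\ell$.
Apply this with $\ell=n/(\rho_*\pm\eta)$ and let $\eta\to0$.
\end{proof}

\subsection{Small Bias Together with Small MSE}
An estimate in $\{0,1\}$ has a large MSE.
We now determine how much of the reduction in bias is compatible with the first-order MSE $\sigma^2(p)/n$ of the plug-in estimator, where $\sigma^2(p)=\nabla f(p)^\top\Sigma(p)\nabla f(p)$.

\begin{thm}
\label{thm:mse}
Let $\ell_n>0$.
The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] For all large $n$ there are procedures with $\sup_\Theta\E_pN_n\le n$ and $\Bias(T_n)\le e^{-\ell_n}$, such that $n\E_p(T_n-f(p))^2\to\sigma^2(p)$ uniformly on $\Theta$.
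\item[{\rm(b)}] $\ell_n=o(\sqrt n)$.
\end{itemize}
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:mse}]
Assume (b).
Let $(N,T)$ be the procedure of Steps 1 and 2 in the proof of Theorem \ref{thm:upper}, with $\tau=1/2$ and $\ell=\ell_n+\log n$.
Then $m\ge n$, $\E_pN\le C_1\ell$ for a constant $C_1$, and $\Bias(T)\le C\ell e^{-\ell}\le e^{-\ell_n}$ for large $n$.

Take $n'=n-\lceil C_1\ell\sqrt n\rceil=n-o(n)$ observations and put $W=\max(\Delta_{n'},n^{-1/2})$.
With probability $1-\Delta_{n'}/W$, stop and report $T_n=L_{n'}$.
Otherwise follow the rule of Step 2 from time $n'+1$ until it returns $T'\in\{0,1\}$, and report $T_n=L_{n'}+WT'$.
For large $n$, $T_n\in[0,1]$, because $U_{n'}$ is bounded away from $1$.

Given $x_{n'}$, the original procedure continues with probability $\Delta_{n'}$ and the new one with probability $\Delta_{n'}/W$.
After that they evolve in the same way.
Therefore
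\[
\E_pT_n=\E_pL_{n'}+\Prob_p(N>n',T=1)=\E_pT,\qquad
\E_pN_n\le n'+\sqrt n\,\E_pN\le n .
\]
By (\ref{eq:crude}),
\[
\E_p(T_n-L_{n'})^2\le\E_p[W\Delta_{n'}]\le C(\ell^2n^{-2}+\ell n^{-3/2})=o(1/n).
\]
By (\ref{eq:gap}) and (\ref{eq:crude}), also $\E_p(L_{n'}-F(\hat p_{n'}))^2=o(1/n)$.
Since $n\E_p(F(\hat p_{n'})-f(p))^2\to\sigma^2(p)$ uniformly, (a) follows.

Conversely, assume (a), and suppose that $\ell_n\ge\eta\sqrt n$ along a subsequence, with $\eta>0$.
Choose $p_n\in\Theta$ with $K(p_n)=\eta/(4\sqrt n)$, and let $q_n\in\cM\cap\Theta$ attain $K(p_n)$.
Let $S$ be the indicator of $T_n>f(p_n)/2$.
Markov's inequality gives $\E_{q_n}S\le C\sqrt n\,e^{-\eta\sqrt n}$.
Then (\ref{eq:wald}) gives $\E_{p_n}S\le1/4+o(1)$.
For large $n$, the MSE at $p_n$ is therefore at least $f(p_n)^2/8\ge1/(Cn)$.
This contradicts (a), since $\sigma^2(p_n)\to0$.
\end{proof}

\section{Evaluation of the Constants}
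\label{sec:index}
The constant $\kappa_d$ increases with $d$ by Jensen's inequality.
Stirling's formula gives
\[
\sqrt{d/(4\pi)}\;e^{-1/(6d)}<\kappa_d<\sqrt{d/(4\pi)},
\]
so $\kappa_d>1$ exactly when $d\ge13$.
Table \ref{tb:kappa} lists some values.
For $d\le12$, the exponent in Theorem \ref{thm:main} is always $1/\rho_1$.

\begin{table}[h]
\caption{Values of $\kappa_d=(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)$}
\label{tb:kappa}
\begin{center}
\begin{tabular}{lccccccc}\hline
$d$ & 1 & 3 & 6 & 10 & 12 & 13 & 15\\ \hline
$\kappa_d$ & 0.242 & 0.463 & 0.672 & 0.877 & 0.964 & 1.004 & 1.080\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Constants for the Index in Two-Way Contingency Tables}
For $r,c\ge2$ and $\lambda\ge0$, the generalized Cram\'er coefficient of \cite{tomizawa2004} is $V^{(\lambda)}=I^{(\lambda)}/H^{(\lambda)}$, where
\[
I^{(\lambda)}=\frac1{\lambda(\lambda+1)}\sum_{i,j}p_{ij}\left[\Big(\frac{p_{ij}}{p_{i\cdot}p_{\cdot j}}\Big)^\lambda-1\right],\qquad
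H^{(\lambda)}=\frac{\sum_ip_{i\cdot}^{1-\lambda}-1}{\lambda(\lambda+1)},
\]
with limits taken at $\lambda=0$.
Here $\cM$ is the independence model, $d=(r-1)(c-1)$, and $K=I^{(0)}$.
Since $p_{ij}<p_{\cdot j}$, we have $V^{(\lambda)}<1$ on $\cP$, and (A1) holds.
Near $\cM$, both $I^{(\lambda)}$ and $I^{(0)}$ are asymptotic to one half of the Pearson discrepancy.
So (A2) holds, with $\rho=1/H^{(\lambda)}$ on $\cM$.
Condition (A3) holds for
\[
\Theta=\{p:\ p_{i\cdot}\ge\eta,\ p_{\cdot j}\ge\eta,\ p_{ij}\ge\eta\,p_{i\cdot}p_{\cdot j}\mbox{ for all }i,j\},\qquad0<\eta<1/\max(r,c).
\]

For $\lambda=1$ we have $\rho_0=2/(r-1)$, and Theorem \ref{thm:fix} gives $n\Bfix_n\to2\beta_d/(r-1)$.
For $\lambda=0$, the function $\rho$ is the reciprocal of the row entropy $H^{(0)}$ at every table.
Theorem \ref{thm:main} then gives the exponent $\min_\Theta H^{(0)}/\max(1,\kappa_d)$.
The $4\times5$ tables used by \cite{momozaki2021} have $d=12$, the last value for which Wald's bound is sharp for this index.

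\subsection{Constants for the Index in Square Contingency Tables}
For an $r\times r$ table, put $\delta=\sum_{i\ne j}p_{ij}$ and $u_{ij}=(p_{ij}-p_{ji})/(p_{ij}+p_{ji})$.
For $\lambda>-1$, the index of \cite{tomizawa1998} can be written as
\[
\Phi^{(\lambda)}=\frac{\lambda(\lambda+1)}{(2^\lambda-1)\delta}\sum_{i<j}(p_{ij}+p_{ji})\,g_\lambda(u_{ij}),\qquad
g_\lambda(u)=\frac{(1+u)^{\lambda+1}+(1-u)^{\lambda+1}-2}{2\lambda(\lambda+1)},
\]
again with limits taken at $\lambda=0$.
Here $\cM$ is the symmetry model, $d=r(r-1)/2$, and $K=\sum_{i<j}(p_{ij}+p_{ji})g_0(u_{ij})$.
Each $g_\lambda$ is even and strictly convex, with $g_\lambda(u)\sim u^2/2$ at zero.
So (A1) and (A2) hold, with $\rho=\lambda(\lambda+1)/\{(2^\lambda-1)\delta\}$ on $\cM$.
Take
\[
\Theta=\{p:\ \delta\ge\delta_0,\ p_{ij}\ge\eta\mbox{ for all }i,j\},\qquad 0<r(r-1)\eta<\delta_0<1-r\eta .
\]
This set is convex, invariant under transposition, and has interior points, so (A3) holds.

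The second derivative $g_\lambda''(u)=\frac12\{(1+u)^{\lambda-1}+(1-u)^{\lambda-1}\}$ is convex in $\lambda$, and
\[
g_3''(u)=1+u^2\le\frac1{1-u^2}=g_0''(u).
\]
Hence $g_\lambda\le g_0$ and $\rho_1=\rho_0$ for $0\le\lambda\le3$.
For these $\lambda$, Theorem \ref{thm:main} gives
\[
\lim_{n\to\infty}\frac1n\log\frac1{\Bseq_n}=\frac{(2^\lambda-1)\,\delta_0}{\lambda(\lambda+1)}\times
\begin{cases}
1 & \mbox{if } r\le5,\\
1/\kappa_{r(r-1)/2} & \mbox{if } r\ge6.
\end{cases}
\]
The limit does not depend on $\eta$.
For $\lambda=1$ it equals $\delta_0/2$ when $r\le5$, and about $0.463\,\delta_0$ when $r=6$.

\begin{rem}
The theorems also apply to two cells, with $f(p)=(2p-1)^2$ on a compact subinterval of $(0,1)$ having $1/2$ in its interior.
Here $d=1$ and $\rho_1=\rho_0=2$.
The function $1-f(p)=4p(1-p)$ is the basic example of \cite{dale2015} of a function with a quantum Bernoulli factory but no classical one.
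By Theorems \ref{thm:lower} and \ref{thm:upper}, the least worst-case expected number of classical tosses needed to simulate it within $\eps$ on such an interval is $(2+o(1))\log(1/\eps)$.
Applying the linear factory of \cite{huber2016} to a coin with probability $2p(1-p)$ gives a bound of order $1/\eps$.
\end{rem}

\section{Concluding Remarks}
\label{sec:concl}
This study measured the conflict between bias correction and range preservation noted by \cite{momozaki2021}.
With a fixed sample size, no choice of the Dirichlet parameter and no transformation removes the worst-case bias of order $1/n$, and truncation at zero is optimal up to a universal factor.

With a fixed expected sample size, the smallest bias is exponentially small.
Its exponent reflects two costs.
Away from the model, observations are needed to rule out the model before a positive value is reported.
On the model, observations are needed at every time scale to avoid reporting zero too early.
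The second cost involves the same constant $\kappa_d$ as the bias of the truncated estimator.
A bias smaller than any power of $1/n$ remains possible when the first-order MSE of the plug-in estimator is required.

The results are asymptotic, for a fixed table size and cell probabilities bounded away from zero.
They make no claim about tables with only a few observations per cell.
On the model, Theorem \ref{thm:mse} guarantees an MSE of $o(1/n)$, whereas the plug-in estimator has $O(n^{-2})$.
We have not found a closed form for $\beta_d$.
The exponent is also open for indexes whose Hessian normal to the model is not proportional to the Fisher information, because Step 4 in the proof of Theorem \ref{thm:lower} uses rotational symmetry.

\end{document}
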